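# The Price of Weak Mixing Time Bounds: A Gap Theorem for Glauber Dynamics and the Limits of Adaptive Partition Function Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rigorous MCMC estimators of a Gibbs partition function need an *a priori* upper bound $T$ on the relaxation times of their chains. At relative error $\varepsilon$, adaptive estimators pay for a loose bound only through a term $T/\varepsilon$, and the rest of their cost depends on the true relaxation time $\tau$. We ask whether an algorithm that reads the Hamiltonian could pay less, or need no bound at all. Under standard complexity assumptions it cannot. (1) For bounded-degree Ising models with bounded couplings, it is NP-hard to distinguish the two extremes of mixing. In one case Glauber dynamics mixes in $O(n\log n)$ steps at every temperature on the cooling path. In the other it needs $e^{\Omega(n)}$ steps at the target temperature, and the partition function is $e^{\Omega(n)}$ times larger. (2) Consequently, no rigorous estimator runs in time $\mathrm{poly}(n,\tau,\log T)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Some optimally mixing models also have no short proof of any subexponential mixing bound, unless $\mathrm{NP}=\mathrm{coNP}$. (3) Under the Strong Exponential Time Hypothesis, neither exponent in $T/\varepsilon$ can be lowered by any algorithm, even if arbitrary polynomial dependence on $n$ and $\tau$ is allowed.

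## 1 Introduction

Gibbs distributions describe large systems through local interactions, and they underlie both statistical mechanics and probabilistic graphical models. Their normalizing constant, the *partition function*, determines free energies, likelihoods and model evidence. It is usually estimated by annealing. One lowers the temperature in small steps and estimates the ratio of consecutive partition functions with a Markov chain.

To attach a guarantee to such an estimate, one must know how quickly the chains mix. Proved bounds are often far larger than the true mixing time, and for many models only exponential bounds are known. A user must then choose between a fast run with no guarantee and a guaranteed run that is too slow.

Haddadan, Zhuang, Cousins and Upfal [11] narrowed this gap. Their doubly adaptive estimators observe the chains while running them. In the high-precision regime, the leading cost depends on the true relaxation time, and the supplied bound $T$ enters through a term proportional to $T/\varepsilon$. The natural end point of this program is an estimator that needs no bound, is correct on every model, and is fast whenever the chains happen to mix quickly.

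The known evidence against such an estimator concerns chains that are observed as a black box [14] or specified by arbitrary circuits [5]. A graphical model offers much more information. Its interactions are few, local and explicit, and an algorithm may analyze them in any way it likes. Checkable criteria, such as Dobrushin's condition and spectral conditions [7], do exactly this. One could therefore hope that, on sparse Ising models, optimal mixing always leaves a trace from which some useful bound can be computed.

We show that it does not. We prove a gap theorem for mixing times, in the spirit of the PCP theorem: on bounded-degree Ising models it is NP-hard to tell $O(n\log n)$ mixing at all temperatures on the cooling path from $e^{\Omega(n)}$ mixing at the target. Exponentially weak bounds are thus sometimes the best that can be computed or proved. We then show that the cost $T/\varepsilon$ of using a weak bound is optimal among all algorithms, whether or not they use Markov chains.

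### 1.1 Preliminaries and Prior Work

An *Ising model* on a set $V$ of $n$ spins consists of a Hamiltonian $H$ and an *activity* $z\in(0,1]$. The Hamiltonian is a rational polynomial of degree at most two on $\{0,1\}^V$. We identify $x\in\{0,1\}^V$ with its set of *occupied* spins. At inverse temperature $\beta$,

$$\pi_\beta(x)\doteq\frac{z^{|x|}e^{-\beta H(x)}}{Z(\beta)},\qquad Z(\beta)\doteq\sum_x z^{|x|}e^{-\beta H(x)}.$$

The activity is a uniform external field that is not annealed. The setting of [11] is $z=1$, up to shifting and scaling $H$, and all our lower bounds for estimators hold in that setting. The *degree* of a model is the largest number of spins with which one spin shares a quadratic term. The target inverse temperature $\beta_*$ is specified by the rational number $e^{\beta_*}$, and $Q\doteq Z(\beta_*)/Z(0)$.

*Glauber dynamics* picks a uniform $v\in V$ and occupies it with its conditional probability $p_v(x)$ given the other spins. We write $\tau_{\rm mix}(\beta)$ for its mixing time and $\tau_{\rm rx}(\beta)\doteq(1-\lambda_2)^{-1}$ for its relaxation time, where $\lambda_2$ is its second eigenvalue. The *true relaxation time* of an instance is

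$$\tau\doteq\max_{0\le\beta\le\beta_*}\tau_{\rm rx}(\beta).$$

**Definition 1.1 (Rigorous estimator).** A *rigorous estimator* is a randomized algorithm that receives an explicit Ising model, $\beta_*$, $\varepsilon$, and a number $T$ in binary. Whenever $T\ge\tau$, it outputs $\hat Z\in(1\pm\varepsilon)Z(\beta_*)$ with probability at least $9/10$. It *runs in time* $t(n,\tau,T,\varepsilon)$ if, on every such input, it halts within that time with probability at least $9/10$.

**Problem 1.** How must the running time of a rigorous estimator depend on $T$?

**Cooling Schedules and Adaptive Mean Estimators.** Given independent samples at every temperature, the cost of annealing is well understood [25, 15, 19]. Guo et al. [10] give matching upper and lower bounds over a broad range of parameters. Drawing each sample by a separate run of the chain multiplies this cost by at least $T$, which gives $T/\varepsilon^2$.

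Cousins, Haddadan and Upfal [6] replaced this product by a sum for mean estimation, and [11] extended their method to partition functions. For models with polynomially bounded parameters, applying the mean estimator of [11, Theorem 2.2] along a uniform schedule of step $1/(\max H-\min H)$ gives running time

$$\mathrm{poly}(n)\cdot\tilde O\!\left(\frac T\varepsilon+\frac\tau{\varepsilon^2}\right).\tag{1}$$

**Known Lower Bounds.** Hsu et al. [14] show that estimating a relaxation time from one trajectory takes a number of steps at least linear in the number of states. This says nothing about algorithms that read $H$.

The closest result to ours is by Bhatnagar, Bogdanov and Mossel [5]. For chains specified by circuits, they prove that versions of convergence testing are SZK-hard, coNP-hard and PSPACE-complete. Their coNP-hard chain is a hypercube walk that puts extra weight on the satisfying assignments of a formula. That weight does not come from a sum of local interactions.

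Inapproximability results for spin systems, such as Sly's [24], use gadgets that mix slowly on both yes- and no-instances. They are therefore consistent with a running time polynomial in $\tau$.

We use the following two results. The first is a consequence of the PCP theorem [3]. We write $\alpha(G)$ for the independence number of $G$.

**Theorem 1.2 ([2]).** There are an integer $d$ and a rational $\rho\in(0,1)$ such that, for $n$-vertex graphs of maximum degree at most $d$, it is NP-hard to distinguish $\alpha(G)\ge\rho n$ from $\alpha(G)\le\rho n/64$.

(Padding with disjoint cliques of large constant size makes the threshold $\rho$ independent of the instance.)

A *$(D,\lambda)$-expander* is a $D$-regular graph whose nontrivial adjacency eigenvalues have absolute value at most $\lambda D$.

**Theorem 1.3 ([1]).** For every even $D\ge4$ and all large $n$, an $n$-vertex $(D,3/\sqrt D)$-expander can be constructed in deterministic polynomial time.

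By SETH we mean the Strong Exponential Time Hypothesis [16] for randomized algorithms. By sparsification [17], it implies that for no $\gamma>0$ can satisfiability of CNF formulas with $k$ variables and at most $k^2$ clauses be decided in randomized time $O(2^{(1-\gamma)k})$.

### 1.2 Our Main Contributions

- We prove that distinguishing $O(n\log n)$ from $e^{\Omega(n)}$ mixing is NP-hard for bounded-degree Ising models with bounded couplings (Theorem 2.3). No wider gap exists, since every such model has mixing time between $\Omega(n\log n)$ [12] and $e^{O(n)}$.
- We deduce that adaptivity cannot remove the need for an a priori bound, and that every efficiently checkable criterion for rapid mixing misses some optimally mixing models (Corollary 2.4).
- We answer Problem 1 under SETH: the term $T/\varepsilon$ in (1) is optimal in both exponents (Theorem 2.7).
- We give a criterion for optimal mixing that tolerates large worst-case influences, provided that they occur only at locally dense configurations (Theorem 2.2).

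## 2 Reductions

This section gives the two constructions and states their properties. All proofs are in the Appendix.

**Notation and Setting Parameters.** For a graph $G$ on $V$ and $x\subseteq V$, let $e_G(x)$ be the number of edges inside $x$, and let $d_G(v,x)$ be the number of neighbors of $v$ in $x$. For a positive distribution $\mu$ on a hypercube, $\kappa(\mu)$ is the relaxation time of its Glauber dynamics divided by the number of spins. Instance sizes are always assumed to exceed a suitable constant.

### 2.1 Crowding and a criterion for optimal mixing

Our fast and slow instances come from the same construction and differ only in the value of $\alpha(G)$. The mixing proof must therefore use this global quantity, while still giving contraction at a constant rate per sweep.

**Definition 2.1 (Crowding).** Fix $\theta\in(0,1)$ and a $(D,\lambda)$-expander $\Gamma$ on $V$. A spin $v$ is *crowded* in $x$ if $d_\Gamma(v,x)>\theta D$.

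**Theorem 2.2 (Mixing criterion).** Let $\mu$ be a positive distribution on $\{0,1\}^V$ with conditional probabilities $p_v$. Let $G$ be a graph on $V$, let $\nu>0$ and $K\ge1$, and put $r\doteq\theta/12$. Assume the following.

- **(C1)** $p_v(x)\le\nu$ whenever $v$ is not crowded in $x$, and also whenever $d_G(v,x)\ge1$.
- **(C2)** There are $c_{vu}\ge0$ with $\sum_uc_{vu}\le K$ such that, for all $v,x,y$,
$$|p_v(x)-p_v(y)|\le\bigl(\nu+\mathbf 1\{v\text{ is crowded in }x\cup y\}\bigr)\sum_{u\in x\triangle y}c_{vu}.$$
- **(C3)** $\alpha(G)\le\theta n/16$.
- **(C4)** $\nu\le r^2/32$, and each of $\nu$, $2^{-\theta D/2}$ and $16\lambda^2/\theta^2$ is at most $r/(6K)$.

Then, for $n\ge n_0(\theta)$, the Glauber dynamics of $\mu$ has $\tau_{\rm rx}\le3n$ and $\tau_{\rm mix}=O_\theta(n\log n)$.

The total influence $K$ may be far above Dobrushin's threshold, so a disagreement between two coupled copies can spread quickly through a dense region. The proof therefore follows a disagreement jointly with an arbitrary set of occupied spins. Large occupied sets are unlikely by (C3). Small ones erode because $\Gamma$ expands.

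The norm that we use is a dynamical version of the weighted norm for correlation functions in the Kirkwood–Salsburg method [22]. The erosion of small sets is familiar from expander codes [23].

### 2.2 The gap theorem

Given a graph $G$ from Theorem 1.2, put $\theta\doteq\rho/4$, place an expander $\Gamma$ on the same vertices, and define

$$H(x)\doteq\theta|x|+e_G(x)-\frac1De_\Gamma(x).\tag{2}$$

Occupied spins repel along $G$ and attract weakly along $\Gamma$. The attraction can sustain a dense phase only if the density can exceed $\theta$ without much repulsion. That is possible when $G$ has a large independent set, and impossible when all its independent sets are small.

**Theorem 2.3 (Gap theorem for Glauber dynamics).** There are constants $z,\beta_*,c,C>0$ for which the following holds. Consider Ising models of activity $z$ and degree at most $C$, with coefficients in a fixed finite set. It is NP-hard to distinguish these cases.

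- **Fast.** For every $\beta\in[0,\beta_*]$, we have $\tau_{\rm rx}(\beta)\le3n$ and $\tau_{\rm mix}(\beta)\le Cn\ln n$. Moreover $Q\le1$.
- **Slow.** $\tau_{\rm rx}(\beta_*)\ge e^{cn}$ and $Q\ge e^{cn}$.

The reduction is deterministic and maps unsatisfiable formulas to Fast instances. With other constants, the theorem also holds for $z=1$, if the two mixing bounds of the Fast case are replaced by $\tau_{\rm rx}(\beta)\le Cn$.

**Corollary 2.4.** The following hold for either class of models in Theorem 2.3.

1. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no rigorous estimator runs in time $f(\tau/n)\cdot\mathrm{poly}(n,\log T)$ at fixed $\varepsilon$, for any nondecreasing $f$. This remains true if the estimator may err by a factor $e^{cn/3}$.
2. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm approximates $\tau_{\rm rx}(\beta_*)$ or $\tau_{\rm mix}(\beta_*)$ within a factor $e^{cn/3}$.
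3. Unless $\mathrm{NP}=\mathrm{coNP}$, no sound proof system with polynomial-time verification has polynomial-length proofs of "$\tau_{\rm rx}(\beta_*)<e^{cn}$" for all Fast instances.

To pass to $z=1$, we produce the activity from the entropy of additional spins.

**Lemma 2.5 (Removing the activity).** Let $(H,z)$ be an Ising model with $z=2^{-\ell}$ for an integer $\ell\ge1$. Let $\Lambda\ge1$ bound the sum of the absolute quadratic coefficients at each spin, and let $\zeta\in(0,1]$. Let $\pi'_\beta$ be the Gibbs distribution, with activity $1$, of

$$H'(x,y)\doteq H(x)+U\sum_{v\in V}\sum_{i=1}^{\ell}x_vy_{v,i},\qquad U\doteq\lceil\Lambda\ln(2\ell/\zeta)\rceil.$$

Its $x$-marginal $\mu_\beta$ is the Gibbs distribution of $H$ with activity $z_\beta\doteq\bigl((1+e^{-\beta U})/2\bigr)^\ell$. Furthermore:

1. $\kappa(\pi'_\beta)\le1+2^{\ell+2}\kappa(\mu_\beta)$ for all $\beta\ge0$;
2. $\kappa(\mu_\beta)\le2$ for $0\le\beta\le1/\Lambda$;
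3. $z\le z_\beta\le(1+\zeta)z$ for $\beta\ge1/\Lambda$.

### 2.3 The exact price of a weak bound

The PCP reduction enlarges the instance too much to give exact exponents. For these we return to the idea in [5] of rewarding the satisfying assignments of a formula $\varphi$ on $k$ variables. A reward factor of $\varepsilon2^k$ gives them probability about $\varepsilon$ or more, and it multiplies the relaxation time by at most $\varepsilon2^k$. Thus $T/\varepsilon\approx2^k$.

The difficulty is to pay this reward through local terms without creating traps when $\varphi$ is unsatisfiable. We use computations that can always be erased at small energy cost, in the spirit of Brownian computers [4] and unary clocks [18].

Write $\varphi$ as a circuit with $m=\mathrm{poly}(k)$ gates in topological order. All fan-ins and fan-outs are at most two, and gate $m$ is the output. A *verifier* for an input $u\in\{0,1\}^k$ has an activation bit $a_i$ and a stored bit $s_i$ for each gate. Let $g_i$ be the result of applying gate $i$ to its arguments, which are bits of $u$ or earlier stored bits.

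Position $i$ has one *defect* if $i\ge2$ and $a_i\ne a_{i-1}$, and one defect if $s_i\ne a_ig_i$. The energy of the verifier is

$$\Psi(u,a,s)\doteq2\cdot\#\{\text{defects}\}+a_m(1-2s_m).$$

There are three possibilities. The verifier is *empty* if $a=s=0$, and then $\Psi=0$. It is *accepting* if it holds a complete and correct computation with $\varphi(u)=1$, and then $\Psi=-1$. In every other state $\Psi\ge1$.

We chain together $J$ verifiers, each with its own copy of the input:

$$F(x)\doteq\sum_{j=1}^{J-1}|u^j\oplus u^{j+1}|+\sum_{j=1}^{J}\Psi(u^j,a^j,s^j).\tag{3}$$

Appendix A.5 turns $F$ into an Ising model and controls the entire cooling path.

**Proposition 2.6 (A hidden well of prescribed depth).** Fix rationals $\sigma,\gamma\in(0,1)$. From a CNF formula $\varphi$ with $k$ variables and at most $k^2$ clauses, one can construct in polynomial time an Ising model with $z=1$, a target $\beta_*$, and a polynomial-time decidable set $\mathcal W$ of configurations. The degree, the coefficients and $\beta_*$ are $O(\log k)$, and:

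- if $\varphi$ is unsatisfiable, then $\tau\le\mathrm{poly}(k)$ and $\mathcal W=\emptyset$;
- if $\varphi$ is satisfiable, then $\tau\le\mathrm{poly}(k)\,2^{(1-\sigma+\gamma)k}$ and $\pi_{\beta_*}(\mathcal W)\ge2^{-\sigma k}/20$.

A rigorous estimator has to account for the mass of $\mathcal W$. We compare its answer with a short annealing run that ignores $\mathcal W$, and this decides satisfiability.

**Theorem 2.7 (Optimality of $T/\varepsilon$).** Assume SETH. For all constants $C,\eta>0$, no rigorous estimator runs in time

$$(n\tau)^C\left(\frac{T^{1-\eta}}{\varepsilon^{C}}+\frac{T}{\varepsilon^{1-\eta}}\right).\tag{4}$$

This holds already for inputs with $z=1$, with degree, coefficients and $\beta_*$ of size $O(\log\log n)$, and with $T,1/\varepsilon\le n^{O(1)}$. It holds even if the time bound is required only when $\tau\le n\,\mathrm{polylog}(n)$.

Table 1 collects the resulting answer to Problem 1.

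| Running time, up to a factor $\mathrm{poly}(n,\tau)$ | Status |
|---|---|
| $\tilde O(T/\varepsilon+1/\varepsilon^2)$ | Achieved by the method of [6, 11] |
| $T/\varepsilon^{1-\eta}+\mathrm{poly}(1/\varepsilon)$ | Impossible under SETH (Theorem 2.7) |
| $T^{1-\eta}\,\mathrm{poly}(1/\varepsilon)$ | Impossible under SETH (Theorem 2.7) |
| $\mathrm{poly}(\log T,1/\varepsilon)$ | Impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even at bounded degree and couplings (Corollary 2.4) |

*Table 1: Dependence of rigorous estimators on the a priori bound $T$.*

## 3 Conclusions: consequences and limitations of the lower bounds

Weak mixing time bounds cannot always be repaired by better analysis. Unless $\mathrm{NP}=\mathrm{coNP}$, some sparse Ising models relax within a factor three of independent spins, and yet every short proof gives only an exponential bound. Given a weak bound, the dependence on it achieved in [6, 11] is optimal under SETH, even for algorithms that see the whole model. A better dependence on $T$ must use structure beyond locality, such as ferromagnetism or monotonicity.

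**Limitations.** The results are worst-case and conditional. Some assumption is necessary, because an NP oracle suffices to approximate every partition function [26]. The constants in Theorem 2.3 are large, and in Theorem 2.7 the degree and couplings grow slowly with $n$. For $z=1$ we prove an optimal relaxation time, but not $O(n\log n)$ mixing. Finally, we do not claim that the Fast instances remain fast after arbitrary spins are pinned. We leave open whether the gap theorem holds under that stronger promise.

## A Appendix

### A.1 Tools from the literature

Glauber dynamics has nonnegative spectrum, and $\kappa(\mu)$ is the least constant such that $\mathrm{Var}_\mu f\le\kappa(\mu)\,\mathcal E(f)$ for all $f$. Here

$$\mathcal E(f)\doteq\sum_v\mathbb E_\mu\bigl[\mathrm{Var}(f\mid x_{V\setminus v})\bigr]=\sum_{\{x,y\}}\frac{\mu(x)\mu(y)}{\mu(x)+\mu(y)}\bigl(f(x)-f(y)\bigr)^2,$$

and the last sum runs over hypercube edges. For a positive weight $w$, we write $\kappa(w)$ for the constant of its normalization. Facts (F1)–(F5) are standard; see [20], and [13] for (F2).

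- **(F1)** $\kappa(\mu\otimes\mu')=\max\{\kappa(\mu),\kappa(\mu')\}$. Independent bits have $\kappa=1$.
- **(F2)** If $w\le w'\le Bw$, then $\kappa(w')\le B\,\kappa(w)$.
- **(F3)** If $\sum_v\max_x|p_v(x)-p_v(x\triangle\{u\})|\le1/2$ for every $u$, then $\kappa\le2$.
- **(F4)** Suppose that every two initial states admit a coupling with $\mathbb P(X_t\ne Y_t)\le p$. Then the total variation distance from stationarity at time $t$ is at most $p$, and $\lambda_2^t\le p$.
- **(F5)** If $\mu(\mathcal L)\le1/2$ and the chain can leave $\mathcal L$ only from $\mathcal B\subseteq\mathcal L$, then $\tau_{\rm rx}\ge\mu(\mathcal L)/(2\mu(\mathcal B))$.

We also use the bounds $\tau_{\rm mix}\ge(\tau_{\rm rx}-1)\ln2$ and $|P^t(x,y)/\mu(y)-1|\le e^{-t/\tau_{\rm rx}}/\min\mu$ from [20], where $P$ is the transition matrix.

For a $(D,\lambda)$-expander and $A\subseteq V$, the spectral decomposition of $\mathbf 1_A$ gives

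$$\sum_v\left(\frac{d_\Gamma(v,A)}D-\frac{|A|}n\right)^2\le\lambda^2|A|,\qquad\left|\frac{2e_\Gamma(A)}D-\frac{|A|^2}n\right|\le\lambda|A|.\tag{5}$$

### A.2 Missing proofs: the mixing criterion

**Proof of Theorem 2.2.** Run two copies $X_t,Y_t$ from arbitrary initial states, using the same randomness. Each step draws a uniform spin $v$ and a uniform $\xi\in[0,1]$. Each copy occupies $v$ exactly when $\xi$ is at most its own value of $p_v$.

Put $O_t\doteq X_t\cup Y_t$ and $\Delta_t\doteq X_t\triangle Y_t$. For $u\in A\subseteq V$, define

$$q_t(A,u)\doteq\mathbb P(A\subseteq O_t,\ u\in\Delta_t),\qquad M_t\doteq\max_{u\in A\subseteq V}q_t(A,u)\,r^{-|A|}.$$

Since $\Delta_t\subseteq O_t$ and $r<1$, every set $B$ and every spin $u'$ satisfy

$$\mathbb P(B\subseteq O_t,\ u'\in\Delta_t)=q_t(B\cup\{u'\},u')\le M_t\,r^{|B|}.\tag{6}$$

*Step 1: large sets.* Call a spin *exceptional* at time $t$ if it has never been updated, or if its last update used $\xi\le\nu$.

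The occupied, non-exceptional spins of $X_t$ form an independent set of $G$. Indeed, if two of them were adjacent, the one updated later would have seen the other occupied. By (C1), it could then have become occupied only with $\xi\le\nu$. The same holds for $Y_t$.

Let $t_0\doteq\lceil n\ln(32/r^2)\rceil$ and $t\ge t_0$. For a fixed set $B$, sum over its subset $B_0$ of spins that were never updated:

$$\mathbb P(\text{all of }B\text{ is exceptional})\le\sum_{B_0\subseteq B}e^{-t|B_0|/n}\,\nu^{|B\setminus B_0|}=(e^{-t/n}+\nu)^{|B|}\le(r/4)^{2|B|}.$$

Suppose that $|A|>\theta n/4$ and $A\subseteq O_t$. By (C3), at least $|A|-2\alpha(G)\ge|A|/2$ spins of $A$ are exceptional. A union bound over subsets of $A$ gives $q_t(A,u)\le2^{|A|}(r/4)^{|A|}$. Hence

$$q_t(A,u)\,r^{-|A|}\le2^{-\theta n/4}\qquad\text{for }|A|>\theta n/4\text{ and }t\ge t_0.\tag{7}$$

*Step 2: small sets.* Let $|A|\le\theta n/4$. Call $v\in A$ *buried* if $d_\Gamma(v,A)>\theta D/2$. By the first bound in (5), at most $16\lambda^2|A|/\theta^2$ spins are buried. Put $\omega_v\doteq1$ for buried $v$, and $\omega_v\doteq2^{-\theta D/2}$ for the other $v\in A$. Then (C4) gives

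$$\sum_{v\in A}(\nu+\omega_v)\le\frac{r|A|}{2K}.\tag{8}$$

We claim that, for every $v\in A$ and every spin $u'$,

$$\mathbb E\Bigl[\mathbf 1\{A\setminus v\subseteq O_t,\ u'\in\Delta_t\}\bigl(\nu+\mathbf 1\{v\text{ is crowded in }O_t\}\bigr)\Bigr]\le(\nu+\omega_v)\,M_t\,r^{|A|-1}.\tag{9}$$

For buried $v$ this is immediate from (6). If $v$ is crowded but not buried, then $O_t$ contains at least $j\doteq\lceil\theta D/2\rceil$ neighbors of $v$ in $\Gamma$ that lie outside $A$. Apply (6) to the union of $A\setminus v$ with each possible $j$-set of such neighbors. The claim follows because

$$\binom Dj r^j\le(2er/\theta)^j=(e/6)^j\le2^{-\theta D/2}.$$

Now compute $q_{t+1}(A,u)$ by conditioning on the updated spin $v$.

- If $v\notin A$, the event is unaffected and has probability $q_t(A,u)$.
- If $v\in A\setminus u$, the event requires $A\setminus v\subseteq O_t$, $u\in\Delta_t$ and $\xi\le\max\{p_v(X_t),p_v(Y_t)\}$. By (C1) and (9), its probability is at most $(\nu+\omega_v)M_tr^{|A|-1}$.
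- If $v=u$, the event requires that $A\setminus u\subseteq O_t$ and that $\xi$ lies between $p_u(X_t)$ and $p_u(Y_t)$. Apply (C2), and sum (9) over $u'$ with weights $c_{uu'}$. The probability is at most $K(\nu+\omega_u)M_tr^{|A|-1}$.

Averaging over $v$ and using (8), we obtain

$$q_{t+1}(A,u)\,r^{-|A|}\le\Bigl(1-\frac{|A|}n\Bigr)M_t+\frac{|A|}{2n}M_t\le e^{-|A|/(2n)}M_t.\tag{10}$$

*Step 3: solving the recursion.* Let $t\ge t_0$, put $L\doteq\ln(1/r)$, and let $(A,u)$ attain $M_{t+1}$. If $A$ is large, then $M_{t+1}\le2^{-\theta n/4}$ by (7). Otherwise (10) gives $M_{t+1}\le e^{-|A|/(2n)}M_t$. Here $|A|\ge1$. Also $|A|\ge(\ln M_{t+1})/L$, because $q_{t+1}(A,u)\le1$.

Write $\ln^+$ for the positive part of the logarithm. In both cases,

$$\ln^+M_{t+1}\le\frac{\ln^+M_t}{1+1/(2nL)},\qquad M_{t+1}\le\max\bigl\{e^{-1/(2n)}M_t,\ 2^{-\theta n/4}\bigr\}.$$

Since $\ln^+M_{t_0}\le nL$, the first inequality gives $M_{t_1}\le e$ at time $t_1\doteq t_0+\lceil4nL\ln(nL)\rceil$. The second then gives, for $t\ge t_1$,

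$$\mathbb P(X_t\ne Y_t)\le\sum_uq_t(\{u\},u)\le n\max\bigl\{e^{1-(t-t_1)/(2n)},\ 2^{-\theta n/4}\bigr\}.$$

By (F4), $\tau_{\rm mix}=O_\theta(n\log n)$. Taking $t=\lceil n^{3/2}\rceil$ in (F4) gives $\lambda_2\le e^{-(1-o(1))/(2n)}$. Thus $\tau_{\rm rx}\le(2+o(1))n\le3n$. ∎

### A.3 Missing proofs: auxiliary spins

**Lemma A.1.** Let $\mu$ be a positive distribution on bit vectors $(x,y)$, with $x$-marginal $\bar\mu$. Suppose that, given $x$, the bits $y_i$ are independent. Suppose also that the law of $y_i$ depends only on $x_{S_i}$, where $|S_i|\le s$ and $s\ge1$. Let $B_v$ consist of $x_v$ and all $y_i$ with $v\in S_i$. If every conditional law of a block $B_v$, given all other bits, has $\kappa\le\kappa_0$, then

$$\kappa(\mu)\le1+s\,\kappa_0\,\kappa(\bar\mu).$$

*Proof.* Put $\bar f\doteq\mathbb E[f\mid x]$. Then $\mathrm{Var}f=\mathbb E\,\mathrm{Var}(f\mid x)+\mathrm{Var}\bar f$. The first term is at most $\mathcal E(f)$ by (F1). The second is at most $\kappa(\bar\mu)\sum_v\mathbb E\,\mathrm{Var}(\bar f\mid x_{V\setminus v})$.

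Fix $v$, and let $g$ be the conditional expectation of $f$ given the bits outside $B_v$. The function $\bar g\doteq\mathbb E[g\mid x]$ does not depend on $x_v$. Therefore

$$\mathbb E\,\mathrm{Var}(\bar f\mid x_{V\setminus v})\le\mathbb E(\bar f-\bar g)^2\le\mathbb E(f-g)^2.$$

The right side is the expected variance of $f$ inside $B_v$. It is at most $\kappa_0$ times the part of $\mathcal E(f)$ contributed by the bits of $B_v$. Each bit lies in at most $s$ blocks, so summing over $v$ proves the claim. ∎

**Proof of Lemma 2.5.** Summing out $y_{v,1},\dots,y_{v,\ell}$ gives the factor $2^\ell z_\beta^{x_v}$. This identifies the marginal.

For item 2, a quadratic coefficient $H_{uv}$ creates an influence of at most $\beta|H_{uv}|/4$, whatever the activity. Hence (F3) applies. For item 3, we have $e^{-\beta U}\le\zeta/(2\ell)$, so $1\le z_\beta/z\le e^{\zeta/2}\le1+\zeta$.

For item 1, apply Lemma A.1 with $s=1$. Each block is a star with center $x\in\{0,1\}$ and leaves $y\in\{0,1\}^\ell$, and it suffices to show that its conditional law has $\kappa\le2^{\ell+2}$. Let $m_x$ be the probability of the center value $x$, and let $\bar f_x$ be the conditional mean of $f$. Then

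$$\mathrm{Var}f=\mathbb E\,\mathrm{Var}(f\mid x)+m_0m_1(\bar f_0-\bar f_1)^2.$$

Given $x$, the event $y=0$ has probability at least $2^{-\ell}$. This has two consequences. First, $(\bar f_x-f(x,0))^2\le2^\ell\,\mathrm{Var}(f\mid x)$. Second, the edge between $(0,0)$ and $(1,0)$ has coefficient at least $2^{-\ell}m_0m_1$ in $\mathcal E$.

Split $\bar f_0-\bar f_1$ into three differences, passing through $f(0,0)$ and $f(1,0)$. This gives

$$\mathrm{Var}f\le(1+3\cdot2^\ell)\,\mathbb E\,\mathrm{Var}(f\mid x)+3m_0m_1\bigl(f(0,0)-f(1,0)\bigr)^2.$$

By (F1), $\mathbb E\,\mathrm{Var}(f\mid x)$ is at most the leaves' contribution to $\mathcal E(f)$. The last term is at most $3\cdot2^\ell$ times the center's contribution. Thus $\mathrm{Var}f\le2^{\ell+2}\mathcal E(f)$. ∎

### A.4 Missing proofs: the gap theorem

**Proof of Theorem 2.3.** Take $\rho$ and $d$ from Theorem 1.2, with $\theta=\rho/4$ and $r=\theta/12$. For an integer $\ell\ge3$, put

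$$z\doteq2^{-\ell},\qquad\beta_*\doteq\lceil16/\rho^2\rceil\ln(1/z),\qquad\nu\doteq2z,\qquad K\doteq\beta_*(d+1).$$

As $\ell\to\infty$, both $\nu$ and $\nu K$ tend to zero. Fix $\ell$ so that the conditions on $\nu$ in (C4) hold. Since $K$ does not depend on $D$, we can then fix an even $D$ so that the rest of (C4) holds with $\lambda=3/\sqrt D$. In particular, $\lambda\le\theta$.

Given $G$, construct $\Gamma$ by Theorem 1.3 and define $H$ by (2). Its degree is at most $d+D$. We analyze $H$ at an arbitrary activity $z'\in[z,2z]$. For every $G$, the second bound in (5) shows that

$$H(x)\ge\theta|x|-\tfrac12\bigl(|x|/n+\lambda\bigr)|x|\ge0\qquad\text{whenever }|x|\le\theta n.\tag{11}$$

*The case $\alpha(G)\le\rho n/64$.* This hypothesis is (C3). For $\beta\in[0,\beta_*]$,

$$p_v(x)=\frac1{1+e^{\beta\phi_v(x)}/z'},\qquad\phi_v(x)\doteq\theta+d_G(v,x)-\frac{d_\Gamma(v,x)}D.$$

If $v$ is not crowded, or if $d_G(v,x)\ge1$, then $\phi_v(x)\ge0$ and so $p_v(x)\le\nu$. This is (C1).

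The derivative of $p_v$ with respect to $\phi_v$ has absolute value at most $\beta p_v$. This is at most $\beta_*$ everywhere, and at most $\beta_*\nu$ when $\phi_v\ge0$. If $v$ is not crowded in $x\cup y$, then both $\phi_v(x)$ and $\phi_v(y)$ are nonnegative. Hence (C2) holds with

$$c_{vu}\doteq\beta_*\bigl(\mathbf 1\{uv\in G\}+\mathbf 1\{uv\in\Gamma\}/D\bigr).$$

Theorem 2.2 now gives both mixing bounds, uniformly in $\beta$.

Next, deleting an occupied spin that has an occupied $G$-neighbor lowers $H$. Repeating this leads from any $x$ to an independent set, to which (11) applies. Thus $H\ge0$ everywhere, and $Q\le1$.

*The case $\alpha(G)\ge\rho n$.* Let $I$ be an independent set with $|I|\ge\rho n$. By (5),

$$H(I)\le|I|\Bigl(\theta+\frac\lambda2-\frac\rho2\Bigr)\le-\frac{\rho^2n}8.$$

Hence $Z(\beta_*)\ge z^ne^{\beta_*\rho^2n/8}\ge z^{-n}\ge8^n$. Since $Z(0)\le2^n$, we get $Q\ge4^n$.

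Let $j\doteq\lfloor\theta n\rfloor$, $\mathcal L\doteq\{|x|\le j\}$ and $\mathcal B\doteq\{|x|=j\}$. The empty configuration has weight $1$. By (11), the total weight of $\mathcal L$ therefore lies in $[1,2^n]$, so $\pi_{\beta_*}(\mathcal L)\le1/2$. Again by (11), the weight of $\mathcal B$ is at most

$$\binom nj\nu^j\le(2e\nu/\theta)^j\le2^{-j}.$$

By (F5), $\tau_{\rm rx}(\beta_*)\ge2^{j-1}$. Taking $z'=z$ proves the first version of the theorem.

*Activity one.* Apply Lemma 2.5 with $\zeta=1$ and $\Lambda=d+1$. The new model has $(\ell+1)n$ spins, bounded degree and bounded coefficients.

In the Fast case, $\kappa(\mu_\beta)\le3$ for every $\beta\le\beta_*$. This follows from item 2 of the lemma when $\beta\le1/\Lambda$, and from item 3 and the analysis above otherwise. Item 1 gives a linear relaxation time. Also $H'\ge H\ge0$, so $Q\le1$.

In the Slow case, the new partition function at $\beta_*$ is at least $2^{\ell n}8^n$, and at $0$ it is $2^{(\ell+1)n}$. Thus again $Q\ge4^n$. The bottleneck argument involves only the $x$-marginal, whose activity lies in $[z,2z]$, so it applies unchanged. ∎

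**Proof of Corollary 2.4.** For these models $\max H-\min H=O(n)$. By (F1) and (F2), a bound $T=e^{O(n)}$ is therefore valid on every instance.

For item 1, run the supposed estimator with this $T$. On Fast instances $\tau/n$ is bounded, so its time bound is a fixed polynomial in $n$. Stop the estimator at that time, and answer Fast exactly when it has returned an estimate with $\hat Z/Z(0)\le e^{cn/2}$. The answer is correct with probability at least $4/5$ on Fast instances, and at least $9/10$ on Slow ones. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

For item 2, both times are polynomial in the Fast case and $\Omega(e^{cn})$ in the Slow case. An approximation within $e^{cn/3}$ separates the cases.

For item 3, the assertion is false on Slow instances. Short proofs for all Fast instances would thus be NP certificates of unsatisfiability. ∎

### A.5 Analysis of the hidden well

Let $1\le J\le k$ and $N\doteq k(k+2m)$, so that the function $F$ in (3) has at most $N$ bits. It is a sum of $O(N)$ bounded integer-valued terms. Each term involves at most four bits, and each bit lies in $O(1)$ terms. Hence flipping one bit changes $F$ by at most an absolute constant $c_1$.

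Put $b_0\doteq\ln(8N^4)$. Let $\mathcal W$ be the set of configurations in which some verifier is accepting.

**Lemma A.2.** Let $b\ge b_0$, $h\ge0$ and $w(x)\doteq e^{-bF(x)-h|x|}$. Then $\sum_{x\notin\mathcal W}w(x)\le2^{k+1}$, and

$$\kappa(w)\le\begin{cases}e^{O(b)}&\text{if }\varphi\text{ is unsatisfiable},\\ e^{O(b)}\,e^{(b+b_0)J}&\text{otherwise.}\end{cases}$$

The implied constants are absolute.

*Proof.* Define $\Psi^+$ by changing the energy of an accepting verifier from $-1$ to $b_0/b\in(0,1]$. Define $F^+$ and $w^+$ accordingly. Then $w=w^+$ outside $\mathcal W$, and $w^+\le w\le e^{(b+b_0)J}w^+$ everywhere. By (F2), it suffices to prove that $\kappa(w^+)\le e^{O(b)}$ and $\sum_xw^+(x)\le2^{k+1}$.

Call $x$ *clean* if all verifiers are empty and $u^1=\dots=u^J$. Call it *dirty* otherwise. For each dirty $x$ we construct a hypercube path to a configuration $x^-$, with four properties.

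- (P1) The path only changes ones to zeros.
- (P2) Along the path, $F^+\le F^+(x)+O(1)$.
- (P3) $F^+(x^-)\le F^+(x)-b_0/b$.
- (P4) Each configuration lies on at most $2N^4$ of the paths.

*Some verifier is nonempty.* Take the first such verifier. Let $\psi_i$ be its value of $\Psi^+$ after the bits at all positions beyond $i$ are cleared. Let $\delta_i$ count its original defects at positions up to $i$. With the convention $a_0=0$,

$$\psi_i=2\delta_i+2a_i\quad(0\le i<m),\qquad\psi_m\ge2\delta_m-1,\qquad\psi_m>0=\psi_0.$$

Let $i_0$ be the largest index with $\psi_{i_0}<\psi_m$. The path clears positions $m,m-1,\dots,i_0+1$, one bit at a time. Property (P1) is clear.

Every $\psi_i$ is at most $\psi_m+3$, and each state of the path is within one flip of such a truncation. This proves (P2). If the verifier is not accepting, the drop $\psi_m-\psi_{i_0}$ is a positive integer. If it is accepting, the drop is $b_0/b$. This proves (P3).

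At most one defect lies beyond position $i_0+1$. This is trivial if $i_0+1=m$. Otherwise it follows from

$$2\delta_{i_0+1}+2\ge\psi_{i_0+1}\ge\psi_m\ge2\delta_m-1.$$

The cleared positions therefore contain at most three defects. Given any state on the path, we can recover $x$ from the verifier's index, the value $i_0$, the bit $a_1$, and the positions and types of these defects: recompute $a_i$ and $s_i$ for $i>i_0$ in increasing order. There are at most $2Jm(2m+1)^3\le N^4$ choices.

*All verifiers are empty.* Take the first coordinate $i$ for which $u_i^1,\dots,u_i^J$ is not constant. Erase its first maximal run of ones, from left to right. Empty verifiers have energy zero on every input. Hence $F^+$ rises by at most one along the path, and it ends at least one below its initial value. The coordinate and the endpoints of the run recover $x$, giving at most $kJ^2\le N^4$ choices. This completes the proof of (P1)–(P4).

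By (P1) and (P3), $w^+(x^-)\ge e^{b_0}w^+(x)$. Together with (P4), this shows that every function $g\ge0$ satisfies

$$\sum_{x\text{ dirty}}w^+(x)\,g(x^-)\le\frac14\sum_xw^+(x)\,g(x).\tag{12}$$

The $2^k$ clean states have weight at most one each. Taking $g=1$ in (12) gives $\sum_xw^+(x)\le\frac43\,2^k$.

For the bound on $\kappa$, put

$$\mathcal D(f)\doteq\sum_{\{x,y\}}\min\{w^+(x),w^+(y)\}\bigl(f(x)-f(y)\bigr)^2\le2\,\mathcal E(f)\sum_xw^+(x).$$

Shift $f$ so that its weighted mean over the clean states is zero. The clean state with common input $u$ has weight $e^{-hJ|u|}$, which is a product weight in $u$.

Join two clean states with adjacent inputs by changing the differing bit in copies $1,\dots,J$ in turn. These paths are edge-disjoint. Along each of them, $w^+$ is at least $e^{-b}$ times the smaller endpoint weight. By (F1) and Cauchy–Schwarz,

$$\sum_{x\text{ clean}}w^+(x)f(x)^2\le Ne^b\,\mathcal D(f).$$

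For dirty $x$, use $f(x)^2\le2(f(x)-f(x^-))^2+2f(x^-)^2$. By (P1) and (P2), the path from $x$ has at most $N$ edges, and all its states have weight at least $e^{-O(b)}w^+(x)$. Cauchy–Schwarz, (P4) and (12) give

$$\sum_{x\text{ dirty}}w^+(x)f(x)^2\le4N^5e^{O(b)}\,\mathcal D(f)+\frac12\sum_xw^+(x)f(x)^2.$$

Add the last two inequalities and use $N\le e^b$. We get $\sum_xw^+(x)f(x)^2\le e^{O(b)}\mathcal D(f)$, so $\kappa(w^+)\le e^{O(b)}$. ∎

**Proof of Proposition 2.6.** Fix a constant $R\ge\max\{1/\gamma,\,2c_1+3\}$, and put

$$\ell\doteq\lceil Rb_0/\ln2\rceil,\qquad z\doteq2^{-\ell},\qquad\beta_*\doteq\ell\ln2,\qquad J\doteq\lceil(1-\sigma)k/\ell\rceil.$$

Then $\beta_*\ge Rb_0$ and $e^{\beta_*}=\mathrm{poly}(k)$.

*Step 1: a pairwise Hamiltonian.* Each term of $F$ equals its maximum value minus a nonnegative integer combination of indicators of bit patterns. Hence

$$F=\text{const}-\sum_{i=1}^{N'}\chi_i,$$

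where $N'=O(N)$ and each $\chi_i$ is a conjunction of at most four literals. Each bit occurs in $O(1)$ of these conjunctions. Let $o_i(x)$ be the number of false literals of $\chi_i$, which is an affine function of $x$.

Following the standard reduction of higher-order terms [8], add one spin $y_i$ for each conjunction. Consider the Ising model with activity $z$ and Hamiltonian

$$H(x,y)\doteq2\sum_iy_i\bigl(o_i(x)-1\bigr)-|x|.$$

It has bounded degree and bounded coefficients. For $\beta\in[0,\beta_*]$, put

$$h\doteq\beta_*-\beta\ge0,\qquad b\doteq\ln\bigl(1+e^{2\beta-\beta_*}\bigr).$$

Summing out $y_i$ gives the factor $1+ze^{2\beta(1-o_i(x))}$. This equals $e^b$ when $\chi_i=1$, and it lies in $[1,1+z]$ otherwise. Since $(1+z)^{N'}\le2$, the $x$-marginal is proportional to a weight between $w$ and $2w$, where $w=e^{-bF-h|x|}$.

*Step 2: all temperatures.* Suppose first that $b<b_0$. Then $2\beta-\beta_*<b_0$, so

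$$h>(\beta_*-b_0)/2\ge(c_1+1)b_0.$$

Every conditional occupation probability under $w$ is then at most $e^{c_1b_0-h}\le1/(2N)$. Thus $\kappa(w)\le2$ by (F3).

If $b\ge b_0$, then Lemma A.2 applies. Here $e^b\le1+2^\ell=\mathrm{poly}(k)$, and

$$e^{(b+b_0)J}\le(1+z)^J\,2^{\ell J(1+1/R)}\le\mathrm{poly}(k)\,2^{(1-\sigma+\gamma)k}.$$

Passing from $w$ to the $x$-marginal costs a factor two, by (F2). To include the spins $y_i$, apply Lemma A.1 with $s=4$. Each block contains $O(1)$ bounded quadratic terms, so (F1) and (F2) give $\kappa_0=e^{O(\beta_*)}=\mathrm{poly}(k)$. The model therefore satisfies the stated bounds on $\tau$.

*Step 3: activity one.* Apply Lemma 2.5 with $\Lambda=O(1)$ and $\zeta=1/(N+N')$. The degree and coefficients become $O(\log k)$. For $\beta\le1/\Lambda$, item 2 bounds $\kappa(\mu_\beta)$. For $\beta\ge1/\Lambda$, item 3 shows that replacing $z$ by $z_\beta$ multiplies each weight by a factor in $[1,e]$, so (F2) applies. Item 1 then costs another factor $\mathrm{poly}(k)$.

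*Step 4: the mass of the well.* Regard $\mathcal W$ as an event in the final model. It is empty if $\varphi$ is unsatisfiable.

Suppose that $\varphi$ is satisfiable. At $\beta=\beta_*$ we have $h=0$ and $e^b\ge2^\ell$. The state in which all verifiers accept the same satisfying assignment has $w=e^{bJ}\ge2^{(1-\sigma)k}$. By Lemma A.2, the probability of $\mathcal W$ under $w$ is at least $2^{-\sigma k}/3$. Steps 1 and 3 lose a factor of at most $2e$, and $6e<20$. ∎

### A.6 Missing proofs: optimality of $T/\varepsilon$

We first construct the short annealing run. It uses Neal's annealed importance sampling [21], together with the minimum of independent unbiased estimates as in [9].

**Lemma A.3.** For the models of Proposition 2.6 and any $\varepsilon\in(0,1)$, one can compute in time $\mathrm{poly}(k)\,\varepsilon^{-4}$ a random number $\hat Z_0$ with the following properties.

1. For every $\varphi$, with probability at least $0.95$, $\hat Z_0\le(1+\varepsilon)\bigl(1-\pi_{\beta_*}(\mathcal W)\bigr)Z(\beta_*)$.
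2. If $\varphi$ is unsatisfiable, then with probability at least $0.95$, $\hat Z_0\ge(1-\varepsilon)Z(\beta_*)$.

*Proof.* Choose an integer $L=\mathrm{poly}(k)$ with $L\ge\beta_*(\max H-\min H)$, and put $\beta_i\doteq i\beta_*/L$. Draw $x_0$ uniformly. For $i=1,\dots,L$, obtain $x_i$ from $x_{i-1}$ by $t$ Glauber steps at $\beta_i$. Define

$$Y\doteq Z(0)\,\mathbf 1\{x_L\notin\mathcal W\}\prod_{i=0}^{L-1}e^{-\beta_*H(x_i)/L}.$$

Each chain preserves its own Gibbs distribution. Induction on $i$ therefore gives $\mathbb EY=(1-\pi_{\beta_*}(\mathcal W))Z(\beta_*)$, for every $t$.

Choose $t=\mathrm{poly}(k)$ so that, when $\varphi$ is unsatisfiable, the $t$-step transition probabilities at $\beta_i$ are at most $(1+1/L)\pi_{\beta_i}$. In that case,

$$\mathbb EY^2\le e\,Z(0)^2\prod_{i=0}^{L-1}\frac{Z(\beta_{i+2})}{Z(\beta_i)}=e\,Z(\beta_*)^2\,\frac{Z(\beta_{L+1})/Z(\beta_L)}{Z(\beta_1)/Z(\beta_0)}\le e^2Z(\beta_*)^2.$$

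The last step holds because both ratios are averages of $e^{-\beta_*H/L}$, a function that varies by a factor of at most $e$.

Let $\hat Z_0$ be the minimum of $\lceil6/\varepsilon\rceil$ independent averages, each of $\Theta(\varepsilon^{-3})$ copies of $Y$. By Markov's inequality, item 1 fails with probability at most $(1+\varepsilon)^{-6/\varepsilon}\le2^{-6}$. Item 2 follows from Chebyshev's inequality and a union bound over the averages. ∎

Below we use the lemma only with $\varepsilon\ge2^{-O(k)}$. For such $\varepsilon$, arithmetic with $\mathrm{poly}(k)$ bits suffices.

**Proof of Theorem 2.7.** Suppose that a rigorous estimator runs in time (4). We may assume that $C\ge4$ and $\eta\le1$ are rational. Put

$$\sigma\doteq\frac\eta{4C},\qquad\gamma\doteq\frac{\eta\sigma}{4C+4}.$$

Given $\varphi$, construct the model of Proposition 2.6 and add $\lceil2^{\gamma k}\rceil$ free spins. This multiplies $Z$ by a known power of two, and it leaves the bounds on $\kappa$ intact by (F1). We can therefore choose

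$$T=\mathrm{poly}(k)\,2^{(1-\sigma+2\gamma)k},\qquad\varepsilon=2^{-\lceil\sigma k\rceil}/100,$$

with $T\ge\tau$ whether or not $\varphi$ is satisfiable. If $\varphi$ is unsatisfiable, then $\tau\le\tau_0$ for a known $\tau_0=n\,\mathrm{poly}(k)$. If it is satisfiable, then $\pi_{\beta_*}(\mathcal W)\ge5\varepsilon$. Since $k=O(\log n)$, these inputs obey all the restrictions in the theorem.

Run the estimator for the time given by (4) with $\tau_0$ in place of $\tau$. Compute $\hat Z_0$ by Lemma A.3 on the unpadded model, and multiply it by the known padding factor. Declare $\varphi$ unsatisfiable exactly when the estimator has halted with

$$\hat Z\le\frac{1+\varepsilon}{1-\varepsilon}\,\hat Z_0.$$

If $\varphi$ is unsatisfiable, this happens with probability at least $1-0.1-0.1-0.05=3/4$.

If $\varphi$ is satisfiable, then with probability at least $0.85$, either the estimator has not halted or

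$$\hat Z\ge(1-\varepsilon)Z(\beta_*)>\frac{(1+\varepsilon)^2(1-5\varepsilon)}{1-\varepsilon}Z(\beta_*)\ge\frac{1+\varepsilon}{1-\varepsilon}\,\hat Z_0.$$

The strict inequality uses $\bigl(\frac{1-\varepsilon}{1+\varepsilon}\bigr)^2\ge1-4\varepsilon$. The procedure therefore decides satisfiability with bounded error.

It remains to bound its running time. Up to factors $\mathrm{poly}(k)$,

$$(n\tau_0)^C\le2^{2C\gamma k},\qquad\frac{T^{1-\eta}}{\varepsilon^C}\le2^{(1-3\eta/4+2\gamma)k},\qquad\frac T{\varepsilon^{1-\eta}}\le2^{(1-\eta\sigma+2\gamma)k},\qquad\varepsilon^{-4}\le2^{k/4}.$$

The total is at most $\mathrm{poly}(k)\,2^{(1-\eta\sigma/2)k}$, which contradicts SETH. ∎

## References

[1] N. Alon. Explicit expanders of every degree and size. *Combinatorica* 41, 2021.

[2] N. Alon, U. Feige, A. Wigderson, D. Zuckerman. Derandomized graph products. *Computational Complexity* 5, 1995.

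[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[4] C. H. Bennett. The thermodynamics of computation: a review. *Int. J. Theor. Phys.* 21, 1982.

[5] N. Bhatnagar, A. Bogdanov, E. Mossel. The computational complexity of estimating MCMC convergence time. *RANDOM*, 2011. arXiv:1007.0089.

[6] C. Cousins, S. Haddadan, E. Upfal. Making mean-estimation more efficient using an MCMC trace variance approach: DynaMITE. arXiv:2011.11129, 2020.

[7] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182, 2022.

[8] D. Freedman, P. Drineas. Energy minimization via graph cuts: settling what is possible. *CVPR*, 2005.

[9] V. Gogate, B. Bidyuk, R. Dechter. Studies in lower bounding probability of evidence using the Markov inequality. *UAI*, 2007.

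[10] H. Guo, H. Liu, X. Yang, Y. Yin, Y. Zhang. Optimal simulated annealing for partition function estimation. arXiv:2609.20337, 2026.

[11] S. Haddadan, Y. Zhuang, C. Cousins, E. Upfal. Fast doubly-adaptive MCMC to estimate the Gibbs partition function with weak mixing time bounds. *NeurIPS*, 2021. arXiv:2111.07372.

[12] T. P. Hayes, A. Sinclair. A general lower bound for mixing of single-site dynamics on graphs. *Ann. Appl. Probab.* 17, 2007.

[13] R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46, 1987.

[14] D. Hsu, A. Kontorovich, D. A. Levin, Y. Peres, C. Szepesvári, G. Wolfer. Mixing time estimation in reversible Markov chains from a single sample path. *Ann. Appl. Probab.* 29, 2019.

[15] M. Huber. Approximation algorithms for the normalizing constant of Gibbs distributions. *Ann. Appl. Probab.* 25, 2015.

[16] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.

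[17] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[18] A. Kitaev, A. Shen, M. Vyalyi. *Classical and Quantum Computation.* AMS, 2002.

[19] V. Kolmogorov. A faster approximation algorithm for the Gibbs partition function. *COLT*, 2018.

[20] D. A. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.

[21] R. M. Neal. Annealed importance sampling. *Statistics and Computing* 11, 2001.

[22] D. Ruelle. *Statistical Mechanics: Rigorous Results.* Benjamin, 1969.

[23] M. Sipser, D. A. Spielman. Expander codes. *IEEE Trans. Inf. Theory* 42, 1996.

[24] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[25] D. Štefankovič, S. Vempala, E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM* 56, 2009.

[26] L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.* 14, 1985.
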